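# RISK AVERSION OVER TOTAL PROFIT AS A SOURCE OF MIXED STRATEGIES AND GOOD POSTERIOR PERFORMANCE IN BAYESIAN COMPETITION

Claude

*Autonomous unpublished manuscript*

A competitor in a finite game repeated $T$ times regards her rival's actions as independent draws from an unknown distribution. She maximizes the expected exponential utility of total profit, with risk aversion $c$, and her returns carry private shocks of size $\sigma$. For nondegenerate returns and a class of priors containing the beta and Dirichlet families, we determine the limiting form of her exactly optimal policy when $\sigma/c\to0$ and $\log(T/\sigma)=o(c^2T)$. Every decision is a pure action. Yet, outside a vanishing final fraction of the horizon, her choice probabilities approach an explicit mixed strategy that depends on neither the prior nor the distribution of the shocks. For fixed $c$, and in the first $o(T)$ periods, the limit is her maximin strategy. If instead $c\to0$, her realized average return is asymptotically at least that of the best fixed action in retrospect, against every rival. An example shows that the order $c^2T$ in the condition on the shocks cannot be improved.

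(GAMES—REPEATED; DECISION ANALYSIS—SEQUENTIAL; RISK AVERSION; REGRET)

## 1. Introduction

Decision analysis judges a choice by what was known when it was made. A firm is eventually judged by what it earned. When the uncertainty comes from nature and the probability model is right, the law of large numbers connects the two standards. When it comes from a rival who is also learning, the model is usually wrong and the connection can fail.

Eliashberg [6] studied this problem for $2\times2$ games. His competitors treat each other's actions as a Bernoulli process, update beta priors, and choose the pure action that is best for the coming period. This is a Bayesian form of Brown's fictitious play [5]. His aim was a model in which pure choices retain the useful properties of game-theoretic mixing. He found that the frequencies of choice can match the mixed equilibrium. Each individual choice, however, is predictable. In one of his examples both firms earn less, forever, than either could have earned by holding to a single action.

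Game theory protects a player by telling her to randomize, either with the maximin probabilities [17] or with those of a rule that has no regret [11]. A Bayesian has no evident reason to comply. A lottery over actions never has a higher expected utility than the best action in it.

Eliashberg closed by proposing that preferences over time be brought into the model. We take up that proposal for games of any finite size. Beliefs remain as in [6], but the utility function is applied to *total* profit. We also allow very small private fluctuations in the returns. For exponential utility, nondegenerate returns and the priors specified in §2, we obtain three results.

First, the solution of the competitor's dynamic program is asymptotically a definite mixed strategy, given by a finite-dimensional saddle-point problem (Proposition 3). At fixed risk aversion, the fluctuations may vanish at any rate slower than exponential in the horizon. The opening strategy is then the maximin strategy, which is thus derived from subjective expected utility.

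Second, for small risk aversion $c$, this policy is nearly optimal in retrospect against every rival (Proposition 4). Its limiting average regret is $O(c\log(1/c))$. This holds although the competitor's model of her rival may be false and regret plays no part in her objective.

Third, the fluctuations cannot be made much smaller than we allow (Proposition 5).

§2 describes the model and the related literature. §3 contains the results and their proofs. §4 applies them to three examples, and §5 summarizes and lists open questions.

## 2. The Competitive Situation and the Far-Sighted Bayesian Model

Player I has actions $i=1,\dots,m$ and her rival has actions $j=1,\dots,n$. If there are several rivals, $j$ denotes their joint action. Her monetary returns form a matrix $R$, scaled so that $0\le R_{ij}\le1$. Decisions are simultaneous and are made in periods $t=0,\dots,T-1$, where $T\ge2$ is known.

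At the start of period $t$ she privately observes a vector $\xi_t\in[-1,1]^m$. Action $i$ then yields $R_{ij}+\sigma\xi_{t,i}$, where $0<\sigma\le1$. The vectors $\xi_t$ are independent and have a common bounded density. They may be thought of as minor variations in costs.

She believes that the rival's actions are independent draws from an unknown probability vector $q$, unaffected by her own actions and shocks. This is the act-unconditional assumption of [6]. Her prior $\mu$ has a density bounded below by a positive multiple of $(q_1\cdots q_n)^k$ for some $k\ge0$. Every beta or Dirichlet prior qualifies. She maximizes the expectation of $-\exp(-c\times\text{total profit})$, where $c>0$.

Write
$$
\varepsilon=c\sigma,\qquad M_{ij}=e^{-cR_{ij}},\qquad A_{ij}=(1-M_{ij})/c .
$$
Thus $A$ is her one-period utility matrix. At $c=0$ we put $A=R$.

A matrix is *nondegenerate* if, for every $q$, the rows that are best replies to $q$ are affinely independent when restricted to the support of $q$. Almost every matrix has this property. For $m=2$ it says only that the two entries of each column differ, so it follows from the strict preferences assumed in [6].

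We assume that $c$ is a positive member of a fixed compact set $\mathcal C\subset[0,\infty)$ on which $A$ is nondegenerate. The set may be a single point. If $R$ is nondegenerate, Proposition 1(a) below allows $\mathcal C=[0,c_0]$ for some $c_0>0$. The letter $C$ denotes positive constants that depend only on $R$, $\mathcal C$, the prior and the density of the shocks. The norm $|\cdot|$ is the sum of absolute values, and $e_j$ is the $j$th unit vector.

Let $Y_j$ count the rival's past uses of action $j$. Put $t=|Y|$, $\tau=T-t$ and
$$
Z(Y)=\int q^Y\,d\mu(q),\qquad q^Y=\prod_jq_j^{Y_j}.
$$
The predictive probability of $j$ is $Z(Y+e_j)/Z(Y)$. Let $W(Y)/Z(Y)$ be the least attainable expectation of $\exp(-c\times\text{future profit})$. Dynamic programming gives $W(Y)=Z(Y)$ for $t=T$ and, for $t<T$,
$$
W_i(Y)=\sum_jM_{ij}W(Y+e_j),\qquad W(Y)=E\min_i e^{-\varepsilon\xi_i}W_i(Y).\tag{2.1}
$$
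The minimizing action is almost surely unique. Let $\pi_i(Y)$ be the probability that it is $i$. The vector $\pi(Y)$ describes her behavior as seen by a rival or an outside analyst.

We shall compare $\pi(Y)$ with the solution of a static problem. For probability vectors $\alpha$ and $q$, define
$$
\Phi_Y(\alpha,q)=\sum_jY_j\log q_j+\tau\sum_i\alpha_i\log(Mq)_i ,\tag{2.2}
$$
with $0\log0=0$. This function is linear in $\alpha$ and concave in $q$. Its maximizers in $q$ lie in the compact convex set $\sum_jY_j\log q_j\ge-t\log n-c\tau$, on which it is continuous. It therefore has a saddle point $(p,\tilde q)$, with $p$ minimizing and $\tilde q$ maximizing. We call $p=p(Y)$ the *hedging strategy*. Its uniqueness is proved below.

To interpret $p$, divide (2.2) by $-c\tau$. The hedging strategy maximizes the average certainty equivalent of her actions against the least favorable $q$, where $q$ is penalized for fitting the data badly.

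Put $v(q)=\min_i(Mq)_i$. The saddle value is
$$
w(Y)=\max_q\Big[\sum_jY_j\log q_j+\tau\log v(q)\Big].\tag{2.3}
$$
The strategy $p$ uses only best replies to $\tilde q$ in $A$. On the support of $\tilde q$, the partial derivatives $Y_j/\tilde q_j+\tau(pM)_j/v(\tilde q)$ of $\Phi_Y(p,\cdot)$ are equal. Averaging with weights $\tilde q_j$ shows that their common value is $T$. Setting $x_j=(pM)_j/v(\tilde q)-1$, we obtain
$$
Y_j=\tilde q_j\,(t-\tau x_j)\quad\text{for all }j,\qquad \sum_j\tilde q_jx_j=0 .\tag{2.4}
$$

Several earlier models are related to this one. Recursions of the type (2.1) go back to Howard and Matheson [14], and Bäuerle and Rieder [2] treat them under partial observation. Halevy and Feltkamp [10] showed that a risk-averse Bayesian who faces a bundle of correlated bets is averse to uncertainty. Closest to our maximin result is that of Bäuerle and Grether [1]: a Bayesian investor with negative-exponent power utility and a long horizon acts as if the drift of the stock were the worst possible. Her portfolio is divisible, so no question of mixing arises. Criterion (2.2) resembles the entropy-penalized criterion of Hansen and Sargent [12], but here it is derived. Liang, Mohammadi and Zhang [15] study fictitious play with nonlinear evaluations of the one-period return.

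The use of private shocks to obtain mixing from pure choices is due to Harsanyi [13], and Fudenberg and Kreps [8] brought it into learning. Fudenberg and Levine [9] proved that fictitious play with a small fixed amount of smoothing has small regret. Benaïm and Faure [3] proved that the regret vanishes with smoothing of size $t^{-\nu}$, $0<\nu<1$, and that it need not vanish with smoothing of size $1/t$. In those myopic models the perturbation determines the response to a given history. In ours it can be exponentially smaller, and the limiting response is determined by risk aversion.

## 3. Analysis of the Optimal Policy and Its Posterior Performance

We begin by showing that the static problem has a well-separated solution.

**PROPOSITION 1.** (a) *Every nondegenerate matrix has a neighborhood, and a constant $\kappa>0$, such that*
$$
\sum_jq_j\,\big|((\alpha-p)A)_j\big|\ge\kappa\,|\alpha-p|\tag{3.1}
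$$
*for every $A$ in the neighborhood, all probability vectors $\alpha$ and $q$, and every mixture $p$ of best replies to $q$ in $A$. In particular, nondegeneracy is an open condition.*

(b) *For $t<T$ the hedging strategy is unique, and every probability vector $\alpha$ satisfies*
$$
\max_q\Phi_Y(\alpha,q)\ge w(Y)+\frac{c^2\tau^2}{CT}\,|\alpha-p(Y)|^2 .\tag{3.2}
$$

PROOF. (a) Suppose not. Take a sequence of violations with $\kappa\to0$ and with matrices tending to the given matrix $A$. Along a subsequence the beliefs tend to some $q$, and the vectors $(\alpha-p)/|\alpha-p|$ tend to some $d\ne0$. Then $\sum_id_i=0$, and $(dA)_j=0$ on the support of $q$.

A row $i$ that is not a best reply to $q$ eventually has $p_i=0$, so $d_i\ge0$. Since
$$
0=dAq=-\sum_id_i\big[\max_l(Aq)_l-(Aq)_i\big],
$$
all such $d_i$ vanish. Hence $d$ is an affine dependence among the best replies, a contradiction.

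Conversely, an affine dependence among best replies is a multiple of a difference $\alpha-p$ that violates (3.1). This proves openness. By compactness, one $\kappa$ serves for all $c\in\mathcal C$.

(b) Fix a saddle point $(p,\tilde q)$. Put $v=v(\tilde q)$, $d=\alpha-p$, $z=dA$ and $\bar z=z\cdot\tilde q\le0$. Let $h_j$ be $-\operatorname{sign}(z_j-\bar z)$ plus the constant that makes $\tilde q\cdot h=0$. Then $|h_j|\le2$ and
$$
-\sum_j\tilde q_jz_jh_j=\sum_j\tilde q_j|z_j-\bar z| .
$$
Define
$$
g_i=\log\frac{(M\tilde q)_i}{v}\in[0,c],\qquad a_i=\frac{\sum_jM_{ij}\tilde q_jh_j}{(M\tilde q)_i}\in[-2,2].
$$
By (2.4), $Y\cdot h+\tau\,p\cdot a=0$. Take $q_j=\tilde q_j(1+sh_j)$ with $0\le s\le e^{-c}/4$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
$$
\Phi_Y(\alpha,q)\ge w(Y)+\tau\,\alpha\cdot g+s\tau\,d\cdot a-4s^2T .
$$

We bound the two middle terms. Because $dM=-cz$ and $v\le1$,
$$
\sum_id_ie^{g_i}a_i\ge c\sum_j\tilde q_j|z_j-\bar z| .
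$$
Wherever $g_i>0$ we have $d_i=\alpha_i$, so the left side differs from $d\cdot a$ by at most $2e^c\,\alpha\cdot g$. Also
$$
\alpha\cdot g\ge\sum_i\alpha_i[(M\tilde q)_i-v]=c|\bar z| .
$$
Combining these bounds with $1-2se^c\ge s$, the triangle inequality and (3.1), we find
$$
\Phi_Y(\alpha,q)\ge w(Y)+s\tau c\kappa|d|-4s^2T .
$$
The entries of $A$ lie in $[0,1/c]$, so (3.1) gives $c\kappa|d|\le1$. The choice $s=\tau c\kappa|d|/(8e^cT)$ is therefore admissible, and it yields (3.2). Any other saddle strategy $\alpha$ has $\max_q\Phi_Y(\alpha,q)=w(Y)$, and hence equals $p$. ∎

We next prepare the dynamic program for comparison with the static problem. Put
$$
u_i(Y)=\varepsilon^{-1}\log\frac{W_i(Y)}{W(Y)},\qquad G(u)=E\max_i(\xi_i-u_i).
$$
By (2.1), the chosen action maximizes $\xi_i-u_i$, and
$$
E\exp\big[-\varepsilon\max_i(\xi_i-u_i)\big]=1 .
$$
It follows that $-1\le\min_iu_i\le1$, and that the maximum lies in $[-2,2]$. Jensen's inequality and a second-order expansion of the exponential then bound $G$. In sum,
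$$
u_i\ge-1,\qquad u_i\le3\ \text{ whenever }\pi_i>0,\qquad 0\le G(u(Y))\le C\varepsilon .\tag{3.3}
$$

Let $k_i(Y)=E[e^{-\varepsilon\xi_i};\ i\text{ is chosen at }Y]$. Then $W=\sum_ik_iW_i$ and $e^{-\varepsilon}\pi_i\le k_i\le e^{\varepsilon}\pi_i$. Define an *auxiliary process* which, at state $Y$, draws the pair $(i,j)$ with probability
$$
k_i(Y)\,M_{ij}\,W(Y+e_j)/W(Y)\tag{3.4}
$$
and moves to $Y+e_j$. This is a Doob transform: it weights each possible future by its contribution to her expected disutility. It is only a device for the proof and does not describe the actual rival. We write $P^*$ and $E^*$ for its probabilities and expectations. By (3.3), it draws action $i$ with probability $k_ie^{\varepsilon u_i}=\pi_i+O(\varepsilon)$.

All our error bounds are expressed through
$$
\rho=\frac{\sigma}{c}+\frac{\log(T/\sigma)}{c^2T}.\tag{3.5}
$$

**PROPOSITION 2.** *Let $\rho\le1$, and start the auxiliary process at $Y_t=Y$, where $t<T$. Denote its later states by $Y_s$.*

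(a) *For each $i$, the sequence $W_i(Y_s)/W(Y_s)$, $t\le s\le T-1$, is a submartingale.*

(b) *With $P^*$-probability at least $1-\varepsilon/T$,*
$$
\Big|\sum_{s=t}^{T-1}\pi(Y_s)-\tau\,p(Y)\Big|\le CT\sqrt\rho .\tag{3.6}
$$

PROOF. (a) We interchange two consecutive decisions, as is customary in bandit problems [4]. Let $X$ be a state with $|X|\le T-2$. At $X+e_{j'}$ the player could respond to her shocks by the rule that is optimal at $X$. Hence
$$
W(X+e_{j'})\le\sum_{l,j}k_l(X)M_{lj}W(X+e_{j'}+e_j).
$$
Multiply by $M_{ij'}$ and sum over $j'$:
$$
W_i(X)\le\sum_{l,j}k_l(X)M_{lj}W_i(X+e_j).
$$
After division by $W(X)$, this is the submartingale inequality for (3.4).

(b) Backward induction in (2.1) gives
$$
W(Y)\ge e^{-\varepsilon\tau}\int q^Yv(q)^\tau\,d\mu .
$$
Consider the beliefs $(1-1/T)\tilde q+z/T$, where $z$ is a probability vector with all $z_j\ge1/(2n)$. They have prior probability at least $T^{-C}$. On them the integrand is at least $(1-1/T)^Te^{w(Y)}$. Thus
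$$
W(Y)\ge T^{-C}e^{-\varepsilon T}e^{w(Y)}.\tag{3.7}
$$

Let $N_i$ be the number of times the process draws action $i$. The product of the probabilities (3.4) telescopes, so a path $(i_s,j_s)$ has probability
$$
\frac1{W(Y)}\int q^Y\prod_sk_{i_s}(Y_s)M_{i_sj_s}q_{j_s}\,d\mu(q).
$$
For each fixed $q$, the products $\prod_s\pi_{i_s}(Y_s)M_{i_sj_s}q_{j_s}/(Mq)_{i_s}$ sum to one over all paths. Therefore, for each possible value $\nu$ of $N$,
$$
P^*(N=\nu)\le\frac{e^{\varepsilon T}}{W(Y)}\int e^{\Phi_Y(\nu/\tau,\,q)}\,d\mu
\le T^Ce^{2\varepsilon T}\exp\Big[-\frac{c^2|\nu-\tau p|^2}{CT}\Big],
$$
by (3.2) and (3.7).

Put $L=c^2T\rho=\varepsilon T+\log(T/\sigma)\ge\log2$. There are at most $(T+1)^m$ values of $\nu$. For a large enough constant $B$ we therefore have
$$
P^*\big(|N-\tau p|>BT\sqrt\rho\big)\le e^{-3L}.
$$

By Azuma's inequality, each $N_i$ is within $BT\sqrt\rho$ of the sum of the conditional probabilities of drawing $i$, except on an event of total probability at most $2m\exp(-B^2L/2c^2)$. For large $B$ this is also at most $e^{-3L}$. That sum differs from $\sum_s\pi_i(Y_s)$ by at most $C\varepsilon T\le CT\sqrt\rho$.

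Finally, $\rho\le1$ implies $c\ge1/T$. Hence $2e^{-3L}\le e^{-2L}\le(\sigma/T)^2\le\varepsilon/T$. ∎

Part (b) concerns only the total use of each action, and only in the futures that weigh most in her expected utility. It does not say in what order the actions are used, so it does not determine the present decision. Part (a) supplies the missing information. This leads to our main result.

**PROPOSITION 3.** *Under the assumptions of §2, at every history of length $t<T$,*
$$
|\pi(Y)-p(Y)|\le C\Big(\frac{T}{T-t}\Big)^{1/2}\rho^{1/4}.\tag{3.8}
$$

PROOF. We may assume $\rho\le1$, since the left side is at most 2. Write $p=p(Y)$, and let $\eta\tau$ be the right side of (3.6). Then $\varepsilon\le C\eta$ and $1/T\le C\eta$.

*Step 1.* The quantities $U_i=(e^{\varepsilon u_i}-1)/\varepsilon$ form submartingales, by Proposition 2(a). Since $W_i\le e^cW_l$ for all $i$ and $l$, they satisfy $u_i\le U_i\le C/\varepsilon$. By (3.3), $U_i\le u_i+C\varepsilon$ whenever $\pi_i>0$.

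Fix $i$. For $0\le\lambda<\tau(p_i-\eta)$, let $\theta$ be the first $s\le T-1$ at which $\sum_{r=t}^s\pi_i(Y_r)>\lambda$, with $\theta=\infty$ if there is none. This is a stopping time. If it is finite, then $\pi_i(Y_\theta)>0$. By Proposition 2(b), $P^*(\theta=\infty)\le\varepsilon/T$. Optional stopping at $\min(\theta,T-1)$ gives
$$
1+u_i(Y)\le E^*\big[1+u_i(Y_\theta);\ \theta<\infty\big]+C\eta .
$$
Now integrate over $\lambda$. The values of $\lambda$ for which $\theta=s$ have measure at most $\pi_i(Y_s)$, and $1+u_i\ge0$. Therefore
$$
(p_i-\eta)^+\big(1+u_i(Y)\big)\le\frac1\tau E^*\sum_{s=t}^{T-1}\pi_i(Y_s)\big(1+u_i(Y_s)\big)+C\eta .
$$
This holds trivially if $p_i\le\eta$.

Put $\bar u_i=\min(u_i(Y),3)$. This truncation changes neither the choice probabilities nor $G$. Summing over $i$, we obtain
$$
p\cdot\bar u\le\frac1\tau E^*\sum_{s=t}^{T-1}\pi(Y_s)\cdot u(Y_s)+C\eta .\tag{3.9}
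$$

*Step 2.* At any state, the expected shock of the chosen action equals $\pi\cdot u+G(u)$. For every $b\in\mathbb R^m$, the same expectation is at most $\pi\cdot b+G(b)$. Since $G(u)\ge0$,
$$
\pi(Y_s)\cdot u(Y_s)\le\pi(Y_s)\cdot b+G(b).
$$
Insert this in (3.9), and use (3.6) together with $G(\bar u)\le C\varepsilon$. The function $f(b)=p\cdot b+G(b)$ then satisfies
$$
f(\bar u)\le f(b)+C\eta\qquad\text{for all }b\in[-4,4]^m .\tag{3.10}
$$

*Step 3.* The gradient of $f$ is $p-\Pi(b)$, where $\Pi_i(b)$ is the probability that $i$ maximizes $\xi_i-b_i$. The maximizers for $b$ and $b'$ can differ only if some $\xi_i-\xi_l$ lies within $|b-b'|$ of $b_i-b_l$. The shocks have a bounded density on a cube, so $\Pi$ is Lipschitz. Let $H\ge1$ be a Lipschitz constant in the Euclidean norm.

We have $\Pi(\bar u)=\pi(Y)$. The point $b=\bar u-(p-\pi(Y))/H$ lies in $[-4,4]^m$, and
$$
f(b)\le f(\bar u)-\frac{\|p-\pi(Y)\|_2^2}{2H}.
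$$
Comparison with (3.10) gives $|p-\pi(Y)|^2\le C\eta$, which is (3.8). ∎

The proof has a simple economic reading. A persistently unfavorable $q$ is a risk that repetition does not average out. The competitor guards against it by planning to divide the remaining periods among her actions in the proportions $p$. The order of the actions hardly matters to her, so she lets the shocks settle it. She gains most from the shocks by keeping to the planned proportions in every period, including the present one.

**COROLLARY 3.1.** *Fix $c>0$ with $A$ nondegenerate. Let $T\to\infty$ and $\sigma\to0$, with $\log(1/\sigma)=o(T)$. Then, along any sequence of histories of length $o(T)$, $\pi(Y)$ converges to the unique maximin strategy of $A$.*

PROOF. Let $p^0$ be a maximin strategy of $A$, and put $v^0=\max_qv(q)$. The minimax theorem gives $p^0Mq\le v^0$ for all $q$. By Jensen's inequality, $\Phi_0(p^0,q)\le T\log v^0=w(0)$. Hence $p^0=p(0)$, by (3.2).

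For $t\ge1$ put $s=t/T$ and $\alpha=p(Y)$. Given $q$, let $q'_j=(1-s)q_j+s/n$. From $\Phi_Y(\alpha,q')\le w(Y)\le\tau\log v^0$ we get
$$
\sum_i\alpha_i\log(Mq)_i-\log v^0\le\frac{s}{1-s}\log\frac ns-\log(1-s).
$$
The right side tends to zero with $s$. Applying (3.2) at the empty history gives $p(Y)\to p^0$. Since $\rho\to0$, Proposition 3 completes the proof. ∎

We turn from decisions to outcomes. The actual rival may now follow any rule whatever. He may know Player I's returns, prior and policy, and he may react to the whole past. We require only that, given the past, his current action be independent of her current shock. Let $(i_t,j_t)$ be the actions actually taken.

**PROPOSITION 4.** *Let $R$ be nondegenerate. There are constants $c_0>0$ and $C$ such that, for $0<c\le c_0$ and against every rival, with probability at least $1-1/T$,*
$$
\frac1T\sum_{t=0}^{T-1}R_{i_tj_t}\ \ge\ \max_i\frac1T\sum_{t=0}^{T-1}R_{ij_t}-C\Big(c\log\frac1c+\rho^{1/4}\Big).\tag{3.11}
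$$

PROOF. Choose $c_0\le\frac14$ so that $A$ is nondegenerate on $[0,c_0]$. We may assume $\rho\le1$, which implies $cT\ge1$. We first bound the regret of the hedging strategy along an arbitrary sequence $(j_t)$.

*Step 1.* At a date $1\le t<T$, put $\hat q=Y/t$ and
$$
\Lambda(Y)=\sum_jY_j\log\hat q_j,\qquad \ell=\log v(\tilde q),\qquad K=\sum_j\hat q_j\log\frac{\hat q_j}{\tilde q_j}\ge0 .
$$
Define
$$
S_t=w(Y)-\Lambda(Y)=\tau\ell-tK .
$$
We have $-c\le\ell\le0$. Taking $q=\hat q$ in (2.3) shows that $-c\tau\le S_t\le0$. Since $|x_j|\le e^c-1\le2c$, (2.4) gives
$$
|\hat q-\tilde q|\le\frac{2c\tau}t,\qquad
K\le-\frac\tau t\sum_j\hat q_jx_j=\frac{\tau^2}{t^2}\sum_j\tilde q_jx_j^2\le\frac{4c^2\tau^2}{t^2}.\tag{3.12}
$$

*Step 2.* Suppose that $t\le T-2$ and the rival plays $j$. We claim that
$$
\frac t\tau(S_{t+1}-S_t)\ge x_j-\frac t\tau\ell-\delta_t,\tag{3.13}
$$
where $\delta_t=t/(\tau Y_j)$ if $Y_j\ge1$, and $\delta_t=2$ if $Y_j=0$.

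Let $Y_j\ge1$. Using $\tilde q$ in (2.3) gives $w(Y+e_j)\ge w(Y)+\log\tilde q_j-\ell$. Since $\hat q$ maximizes $q^Y$,
$$
\Lambda(Y+e_j)\le\Lambda(Y)+\log\frac{Y_j+1}{t+1}\le\Lambda(Y)+\log\hat q_j+\frac1{Y_j}.
$$
Moreover $\log(\tilde q_j/\hat q_j)=-\log(1-\tau x_j/t)\ge\tau x_j/t$. These three inequalities give (3.13).

Let $Y_j=0$. Then $\Lambda$ changes by exactly $t\log\frac t{t+1}-\log(t+1)$. Using $(t\tilde q+e_j)/(t+1)$ in (2.3) gives
$$
S_{t+1}-S_t\ge-\ell+(\tau-1)\log\frac t{t+1}\ge-\ell-\frac\tau t .
$$
Since $x_j\le1$, (3.13) follows again.

*Step 3.* Put $\beta_t=t/(T-t)$ and $\Psi_t=\beta_{t-1}S_t$. Then $\beta_t-\beta_{t-1}=T/[\tau(\tau+1)]$. Using $S_t\le0$, (3.12) and (3.13),
$$
\Psi_{t+1}-\Psi_t\ge\beta_t(S_{t+1}-S_t)+\frac T{\tau^2}S_t\ge x_j+\ell-\frac{4c^2T}t-\delta_t .
$$
Also $x_j+\ell\ge\log(pM)_j\ge-c\,(pR)_j$, the last step by Jensen's inequality.

Sum over $t_0\le t<t_1$, where $t_0=\lceil cT\rceil\le T/2$ and $t_1=T-t_0$. On this range $t/\tau\le1/c$, so $\sum\delta_t\le2n+n(1+\log T)/c$. Writing $p_t$ for the hedging strategy at date $t$, we obtain
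$$
c\sum_{t=t_0}^{t_1-1}(p_tR)_{j_t}\ge\Psi_{t_0}-\Psi_{t_1}-Cc^2T\log\frac1c-\frac{C\log T}{c}.\tag{3.14}
$$

At the first endpoint, $\Psi_{t_0}\ge-ct_0\ge-2c^2T$. At the second, $t_1-\tau\beta_{t_1-1}=T/(\tau+1)\le1/c$, so $\Psi_{t_1}\le t_1\ell+1$. At that date $\tau\le t_1$, and (3.12) gives, for every $i$,
$$
\ell\le(M\tilde q)_i-1\le-c(R\tilde q)_i+\tfrac12c^2\le-c(R\hat q)_i+3c^2 .
$$
Substitute these bounds in (3.14) and divide by $c$. The periods left out number at most $4cT$, and $\log T/c^2\le\rho T$. Hence
$$
\sum_{t=0}^{T-1}(p_tR)_{j_t}\ge\max_i\sum_{t=0}^{T-1}R_{ij_t}-CT\Big(c\log\frac1c+\rho\Big).
$$

*Step 4.* By (3.8), replacing $p_t$ by the optimal choice probabilities changes the left side by at most
$$
C\rho^{1/4}\sum_{\tau=1}^T(T/\tau)^{1/2}\le CT\rho^{1/4}.
$$
By Azuma's inequality, with probability at least $1-1/T$, replacing these probabilities by the realized actions costs at most $\sqrt{2T\log T}\le CT\sqrt\rho$. ∎

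The regret in (3.11) vanishes whenever $c\to0$ and $\rho\to0$. One may take, for instance, $c=T^{-1/4}$ and $\sigma=\exp(-T^{1/4})$.

The usual consequences of vanishing regret now apply to an industry of such competitors. A distribution over outcomes is a *coarse correlated equilibrium* [16] if no player would gain by replacing her part in it with one fixed action.

**COROLLARY 4.1.** *Suppose that each of finitely many competitors follows the model of §2, with a nondegenerate return matrix and with shocks independent of the others'. Let $T\to\infty$, with $c\to0$ and $\rho\to0$ for each competitor. Then the distance from the empirical distribution of outcomes to the set of coarse correlated equilibria of the monetary game tends to zero in probability. In a two-person constant-sum game, the average return tends in probability to the value.*

PROOF. By (3.11), the finitely many defining inequalities hold up to errors that vanish in probability. The first claim follows by compactness. For the second, each player's best fixed action in retrospect earns at least her value, and the two values add up to the constant sum. ∎

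It remains to ask how small the shocks may be. The condition $\rho\to0$ allows $\log(1/\sigma)$ to be of any order below $c^2T$. The next proposition shows that this order cannot be improved.

**PROPOSITION 5.** *Let $R$ be the $2\times2$ identity matrix, let the prior be uniform, and let $c\le1$. Suppose that*
$$
\sigma\le\frac{e^{-c^2T/8}}{100\,T^5}.
$$
*Then, whenever $|Y_1-Y_2|=1$, Player I matches the rival's more frequent action with certainty. Consequently a rival can hold the expectation of $\sum_tR_{i_tj_t}$ to at most $(T+1)/4$, while some fixed action would have earned at least $T/2$.*

PROOF. Let $W^0$ solve (2.1) with $\varepsilon=0$. By induction, $|\log W_i-\log W_i^0|\le\varepsilon T$. Put $D=W_2^0-W_1^0$, with positive and negative parts $D^+$ and $D^-$. Then $W^0=W_1^0-D^-=W_2^0-D^+$. Substituting these two expressions in $W_2^0$ and $W_1^0$, respectively, gives
$$
D(Y)=\sum_j\big[M_{1j}D^+(Y+e_j)-M_{2j}D^-(Y+e_j)\big]\qquad(t\le T-2).
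$$
At $t=T-1$,
$$
D(Y)=(1-e^{-c})\,Z(Y)\,\frac{Y_1-Y_2}{T+1},\qquad Z(Y)\ge\frac{2^{1-T}}T .
$$
By symmetry $D=0$ when $Y_1=Y_2$. Backward induction shows that, when $Y_1>Y_2$, we have $D\ge0$ and the terms in $D^-$ vanish.

Let $Y_1-Y_2=1$. Consider the continuations up to date $T-1$ along which the lead stays positive and ends at 1 or 2. Their number is at least the Catalan number of order $\lfloor(\tau-1)/2\rfloor$, and hence at least $2^{\tau-2}/T^2$. Each has weight $\prod M_{1j}\ge e^{-c\tau/2}$. Therefore
$$
D(Y)\ge\frac{c\,2^{-t}e^{-c\tau/2}}{8T^4}.
$$
On the other hand, bounding each later minimum in (2.1) by an average gives
$$
W_2^0(Y)\le Z(Y)\Big(\frac{1+e^{-c}}2\Big)^{\tau-1}\le4\cdot2^{-t}e^{-c\tau/2}e^{c^2T/8}.
$$
Here we used $Z(Y)\le2^{1-t}$ and $\cosh(c/2)\le e^{c^2/8}$. It follows that
$$
\log\frac{W_2^0}{W_1^0}\ge\frac{D}{W_2^0}\ge\frac{c\,e^{-c^2T/8}}{32\,T^4}>2\varepsilon(T+1).
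$$
Thus $\log(W_2/W_1)>2\varepsilon$, and no shock can make her choose action 2. The case $Y_2-Y_1=1$ is symmetric.

At a tie, let the rival take the action she is less likely to match. In the next period let him take the other action. She wins the first period with probability at most $\frac12$, and loses the second. ∎

## 4. Illustrative Examples

EXAMPLE 1. Let $R$ be the $2\times2$ identity matrix, so that Player I gains by matching her rival. With $\tilde q=(\frac12,\frac12)$, condition (2.4) gives
$$
p_1-p_2=\frac{Y_1-Y_2}{(T-t)\tanh(c/2)},\tag{4.1}
$$
provided that the right side lies in $[-1,1]$. Outside that range she matches the more frequent action. She therefore starts with even odds and leans toward the evidence, and she commits herself only when the lead is large relative to the time remaining. Truncated linear rules of this general kind have been designed for universal prediction [7]. Here one results from maximizing expected utility.

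A risk-neutral Bayesian with a uniform prior matches the more frequent action as soon as $\sigma<1/(2T+2)$. The rival of Proposition 5 then holds her to about one win in four. With $\sigma=e^{-\sqrt T}$, a small fixed $c$ and a long horizon, the risk-averse Bayesian wins at least about half the time against every rival.

EXAMPLE 2. The following returns are those of Example 2 in [6]. Dividing by 20 puts them on our scale.

| | Status quo | Attack |
|---|---|---|
| **Status quo** | 10, 12 | 8, 15 |
| **Attack** | 12, 10 | 2, 1 |

With the priors used there, myopic competitors repeat three periods of peace and one of war. Each keeps the status quo with the equilibrium frequency $\frac34$. Their average returns are 8 and 9.25, whereas a fixed action would have earned 9.5 and 11.5 against the same histories. The frequencies agree with game theory, but the posterior performance does not. By Proposition 4, a far-sighted competitor with small $c$ and $\rho$ avoids such a shortfall with high probability, whether or not her rival is also far-sighted.

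EXAMPLE 3. Consider the entrant and market leader of Matrix (4.1.1) in [6], with the entries read as money and divided by 100.

| | Defend | Status quo |
|---|---|---|
| **Status quo** | 40, 20 | 20, 40 |
| **Attack** | 30, 30 | 80, 10 |

Game theory gives the entrant two different recommendations. Her maximin strategy keeps the status quo with probability $\frac57$, and her equilibrium strategy does so with probability $\frac12$.

Let both firms follow our model. Take $T\to\infty$ with shocks as in Corollary 3.1, and then let $c\to0$. The entrant's opening probability tends to $\frac57$, by that corollary. By Proposition 4, any limit $(f_{ij})$ of the frequencies of the four outcomes satisfies
$$
6f_{12}\le f_{11}\le f_{21}\le6f_{22}\le6f_{12}.
$$
All these inequalities must be equalities. The frequencies are therefore $(6,1,6,1)/14$, which are those of the mixed equilibrium. In this industry maximin describes how the entrant begins, and equilibrium describes the record over the whole horizon.

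## 5. Summary

We have studied a Bayesian competitor who holds the simple beliefs of fictitious play but is averse to risk in total profit. With exponential utility, nondegenerate returns and very small private shocks, her optimal pure decisions generate a definite mixed strategy. That strategy is asymptotically independent of her prior, within the class considered, and of the distribution of the shocks. At fixed risk aversion it begins as the maximin strategy. At small risk aversion it performs nearly as well as the best fixed action in retrospect, against any rival. Shocks smaller than about $e^{-c^2T/8}$ can be too small to produce these effects.

Several questions remain. We have not treated degenerate returns, for which the hedging strategy need not be unique. The exponent $\frac14$ in (3.8) is not claimed to be the best possible. The horizon is known, and exactly vanishing regret is obtained only when risk aversion declines as the horizon grows. It would be useful to know what holds for other utility functions and for an uncertain horizon. Finally, one could let the competitor believe that her rival reacts to her own actions. The interchange of decisions in Proposition 2 would then no longer be available.
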